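\documentclass[reqno]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Qa}{\mathcal{Q}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\win}{in}
\DeclareMathOperator{\wout}{out}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Recursive Steepest Descent Solves Stable Instances of\\ the $k$-Way Ratio Cut Problem for Every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The steepest descent algorithm of Bresson, Laurent, Uminsky and von Brecht approaches critical points of the relaxed ratio cut energy, and these need not be optimal. We prove a guarantee of exact global optimality for any number $k$ of clusters. Suppose that the optimal $k$-way partition of a connected graph on $n$ points does not change when edge weights are multiplied by factors up to $C\sqrt{\log n}$ and point masses by factors up to $1+1/\sqrt{\log n}$. Then recursive bipartition by steepest descent, started from approximate sparsest cuts and followed by a trimming and selection step, finds this partition in expected polynomial time. The constant $C$ depends neither on $k$ nor on the cluster sizes, and the number of descent steps per bipartition depends only on the step size. When $k\le\sqrt{\log n}$, stability under changes of the edge weights alone is enough. We also treat arbitrary connected graphs, for the variant of the problem in which points may be left unassigned. There we compute $k$ clusters that are exactly optimal once their internal weights are multiplied by $O(\log^{3/2}n)$ and their masses by $8$.
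\end{abstract}

\section{Introduction}

Many clustering methods look for a partition of a similarity graph into groups that are large compared with their boundaries. Let $G$ be a connected graph on a set $V$ of $n$ points, with symmetric weights $w_{xy}\ge0$. For disjoint sets $A$ and $A'$ write $w(A,A')=\sum_{x\in A,\,y\in A'}w_{xy}$, and let $\cut(A)=w(A,V\setminus A)$. For $2\le k\le n$, the $k$-way form of the ratio cut problem \cite{HK} is
\begin{align}\label{rc}
&\text{Minimize}\quad \text{RatioCut}(S_1,\dots,S_k)=\sum_{i=1}^k\frac{\cut(S_i)}{|S_i|}\\
&\text{over all partitions of $V$ into $k$ nonempty sets.}\nonumber
\end{align}
This problem is NP-hard. Total variation methods \cite{SB,HB,BLUB,JSH} attack the case $k=2$ by descending an equivalent nonconvex energy, and larger $k$ is commonly handled by recursion. Their convergence theory concerns critical points. Bresson, Laurent, Uminsky and von Brecht \cite{BLUB} point out that their algorithm has no guarantee of reaching a global minimizer, although in their experiments it usually finds the right clusters within a few steps. In this work we prove such a guarantee, for every $k$, provided that the optimal partition is stable and the initial data have moderate energy.

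\subsection{The Steepest Descent Algorithm}

Let $m(f)$ be the mean of $f:V\to\mathbb R$. For non-constant $f$ put
\begin{equation}\label{energy}
E(f)=\frac{T(f)}{B(f)},\qquad T(f)=\frac12\sum_{x,y}w_{xy}|f_x-f_y|,\qquad B(f)=\sum_x|f_x-m(f)|.
\end{equation}
A characteristic function has energy $E(\chi_S)=\text{RatioCut}(S,V\setminus S)/2$, which we also call the energy of the cut. The minimum of $E$ is attained at such a function \cite{BLUB}. Given $c>0$ and a nonzero $f^0$ of mean zero, the algorithm of \cite{BLUB} repeats the step
\begin{align}
g^r&=f^r+c\,v^r,\qquad v^r\in\partial B(f^r),\label{step1}\\
h^r&=\arg\min_u\Big\{T(u)+\frac{E(f^r)}{2c}\|u-g^r\|_2^2\Big\},\label{step2}\\
f^{r+1}&=h^r/\|h^r\|_2.\label{step3}
\end{align}
Each subgradient $v^r$ is an element of $\text{sign}(f^r)$ minus its mean.

We take the initial data from an \emph{$\alpha$-initializer}. This is any procedure that, given an induced subgraph $G[U]$ with $|U|\ge2$, returns a cut whose energy in $G[U]$ is at most $\alpha$ times the minimum. The algorithm of Arora, Rao and Vazirani \cite{ARV} achieves $\alpha=O(\sqrt{\log n})$ in expected polynomial time, if its rounding is repeated until the result is within this factor of the semidefinite lower bound. For graphs that exclude a fixed minor one can take $\alpha=O(1)$ \cite{KPR}.

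\subsection{Stable Partitions and Recursive Descent}

Similarity weights are only rough measurements, so a meaningful clustering should survive changes in them. Bilu and Linial \cite{BL} made this requirement into a definition. Since \eqref{rc} also weighs the points, we allow their masses to vary slightly too.

\begin{definition}[Stability]
Let $\gamma\ge1$ and $0\le\varepsilon\le1$. A partition into $k$ sets is \emph{$(\gamma,\varepsilon)$-stable} if it is the unique $k$-way partition that minimizes $\sum_i\cut_{w'}(S_i)/\mu(S_i)$, for all symmetric weights $w\le w'\le\gamma w$ and all point masses $1\le\mu_x\le1+\varepsilon$.
\end{definition}

The case $\varepsilon=0$ is the notion of \cite{BL}. A stable partition is in particular the solution of \eqref{rc}. We look for it with Algorithm \ref{alg}. A \emph{core} of a set $U$ is a nonempty $C\subset U$ that minimizes the ratio $\cut(C)/|C|$, with the cut measured in the whole graph. Cores are computed in polynomial time by parametric maximum flow \cite{GGT,LR}.

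\begin{algorithm}[ht]
\caption{Recursive steepest descent for problem \eqref{rc}}\label{alg}
\begin{algorithmic}
\STATE Fix $c>0$ and an $\alpha$-initializer. Begin with the single piece $V$.
\WHILE{some piece has more than one point}
\STATE \textbf{Split.} Among these pieces choose $U$ for which the cut $(A,U\setminus A)$ returned by the initializer has the least energy. If this energy is zero, replace $U$ by $A$ and $U\setminus A$. Otherwise run $\lceil1/c\rceil$ steps of \eqref{step1}--\eqref{step3} on $G[U]$ from $f^0=(\chi_A-m(\chi_A))/|U|$. Call the result $f$, and replace $U$ by $\{f>0\}$ and $\{f\le0\}$.
\STATE \textbf{Trim.} Compute one core of each piece.
\STATE \textbf{Select.} For each $p=1,\dots,n$, consider the cores with at most $p$ points and keep the $k$ of least ratio (all of them if there are fewer). Any $k-1$ of these, together with the rest of $V$ if it is nonempty, form a candidate partition.
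\ENDWHILE
\STATE Return the candidate with the least RatioCut.
\end{algorithmic}
\end{algorithm}

Our main result, Theorem \ref{main}, is that Algorithm \ref{alg} finds every $(\gamma,\varepsilon)$-stable partition with
\begin{equation}\label{threshold}
\gamma\ \ge\ 200\,\max\big\{\alpha,\ \min\{k,1/\varepsilon\}\big\},
\end{equation}
where $1/0=\infty$. Thus $\gamma=O(\sqrt{\log n})$ and $\varepsilon=1/\sqrt{\log n}$ are enough to solve \eqref{rc} exactly, even when $k$ is proportional to $n$ or the clusters have very different sizes.

The difficulty for large $k$ is that a bipartition sets one cluster against many others at once, whereas moving a point between two clusters tests only one competitor. We show that stability nevertheless protects $k-1$ of the clusters, in the sense that steepest descent becomes exactly constant on each of them. The largest cluster may be broken up along the way. It is recovered as the complement of the others.

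The closest earlier results on exact solutions of \eqref{rc} are those of Ling and Strohmer \cite{LS} and of Boedihardjo, Deng and Strohmer \cite{BDS}. They require the weight from each point to the other clusters to be small compared with the spectral gaps of the clusters. Peng, Sun and Zanetti \cite{PSZ} obtain approximate recovery, also from a spectral hypothesis. We assume no spectral gap, but on general graphs we need a margin of order $\sqrt{\log n}$ where \cite{LS} needs a constant. Stable instances have been solved for Max Cut and for multiway cut with given terminals \cite{MMV}, and for center-based clustering \cite{AMM}. More parts can make stable instances much harder: Max $k$-Cut with $k\ge3$ is intractable at every level of stability unless $\mathrm{NP}=\mathrm{RP}$ \cite{MMV}. We know of no published algorithm for stable instances of the $k$-way problem \eqref{rc}. Improving a cut by flows goes back to \cite{LR,AL}, and Jung \cite{Jung} recovers well-connected clusters by total variation minimization when some labels are given.

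Section 2 proves the main result. It also shows that for $k=2$ and $\gamma\ge400$, the unmodified iteration \eqref{step1}--\eqref{step3} reaches the global minimizer of a $(\gamma,0)$-stable instance in $\lceil1/c\rceil$ steps, from any normalized datum with energy at most $\gamma/128$ times the minimum. Section 3 treats graphs that need not be stable, for the variant of \eqref{rc} with unassigned points. Section 4 gives stable examples on which spectral clustering fails, and shows that the dependence on $\alpha$ in \eqref{threshold} has the right order for Algorithm \ref{alg}.

\section{Convergence to the Global Minimizer}

A subset $A$ of a set $S$ is called \emph{small} if $0<|A|\le|S|/2$. When $S$ is understood we write, for any $A\subset S$,
$$
\win(A)=w(A,S\setminus A),\qquad \wout(A)=w(A,V\setminus S),
$$
so that $\cut(A)=\win(A)+\wout(A)$. We also write $\osc_Sf=\max_Sf-\min_Sf$.

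\begin{definition}[Cohesive sets]
Let $\kappa>0$. A nonempty set $S$ is \emph{$\kappa$-cohesive} if $\cut(S)\le\kappa|S|/4$ and
$$
\win(A)-\wout(A)\ge\kappa|A|\quad\text{for every small }A\subset S.
$$
\end{definition}

A cohesive set induces a connected subgraph. It remains $\kappa$-cohesive in every induced subgraph that contains it.

\subsection{Estimates}

We use one fact from \cite[Lemma 1]{BLUB}. On a connected graph, if $f^r$ is nonzero with mean zero, then so is $h^r$, and $E(h^r)<E(f^r)$ unless $h^r=f^r$.

\begin{lemma}[Descent flattens cohesive sets]\label{flat}
Let $S$ be a $\kappa$-cohesive set in a connected graph. Let $f^0$ have mean zero, $0<\|f^0\|_2\le1$ and $E(f^0)\le\kappa/8$. Then $f^r$ is constant on $S$ for all $r\ge1/c$, whichever subgradients are chosen.
\end{lemma}

\begin{proof}
Consider one step, drop the index $r$, and put $\lambda=E(f)\le\kappa/8$. The optimality condition for \eqref{step2} is
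\begin{equation}\label{opt}
h=f+cv-\frac c\lambda z,\qquad z\in\partial T(h).
\end{equation}
Here $z_x=\sum_yw_{xy}\xi_{xy}$, where $\xi_{xy}=-\xi_{yx}\in[-1,1]$ and $\xi_{xy}=1$ whenever $h_x>h_y$. Since $\langle v,f\rangle=B(f)$ and $\langle z,f\rangle\le T(f)=\lambda B(f)$, we have $\langle h,f\rangle\ge\|f\|_2^2$. Hence $\|h\|_2\ge\|f\|_2$.

Suppose that $h$ is not constant on $S$. Let $A^+$ and $A^-$ be the subsets of $S$ on which $h$ equals $\max_Sh$ and $\min_Sh$. The formula for $z$ gives
$$
\pm\sum_{x\in A^\pm}z_x\ge\win(A^\pm)-\wout(A^\pm).
$$
If $A^\pm$ is small, the right side is at least $\kappa|A^\pm|$. If not, it is at least $-\cut(S)\ge-\kappa|A^\pm|/2$. The two sets are disjoint, so at least one is small. The average of $z$ on $A^+$ therefore exceeds its average on $A^-$ by at least $\kappa/2\ge4\lambda$. Average \eqref{opt} over each set and subtract. As $\osc_Sv\le2$, this yields $\osc_Sh\le\osc_Sf+2c-4c$. In all cases, then,
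$$
\osc_Sh\le(\osc_Sf-2c)_+ .
$$
Now $\osc_Sf^0\le2\|f^0\|_2$ and $\|h^r\|_2\ge\|f^r\|_2$. By induction, $\osc_Sf^r\le(2-2cr)_+$ for all $r\ge1$.
\end{proof}

For the rest of this section $\Pa=(S_1,\dots,S_k)$ is a $(\gamma,\varepsilon)$-stable partition, numbered so that $S_k$ is a largest cluster. Set
$$
s_i=|S_i|,\qquad\phi_i=\frac{\cut(S_i)}{s_i},\qquad\phi=\max_{i<k}\phi_i,\qquad\sigma=\max_{i<k}s_i,\qquad D=\min\{k,1/\varepsilon\}.
$$
Then $D\ge1$, and $\phi>0$ because $G$ is connected. Since $\cut(S_k)\le\sum_{i<k}\cut(S_i)$, we also have
\begin{equation}\label{phik}
\phi_k\le k\phi.
\end{equation}

Fix masses $1\le\mu\le1+\varepsilon$. In a partition $\Qa$, give an edge $e$ the cost $d_e(\Qa)=1/\mu(Q)+1/\mu(Q')$ if it joins distinct parts $Q$ and $Q'$, and cost zero otherwise. The objective is then $\sum_ew_ed_e(\Qa)$. Define
$$
\text{gain}(\Qa)=\sum_ew_e\big(d_e(\Pa)-d_e(\Qa)\big)_+,\qquad
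\text{loss}(\Qa)=\sum_ew_e\big(d_e(\Qa)-d_e(\Pa)\big)_+ .
$$
If we multiply by $\gamma$ the weight of each edge that is cheaper in $\Qa$ than in $\Pa$, stability gives
\begin{equation}\label{gl}
\gamma\,\text{gain}(\Qa)<\text{loss}(\Qa)\qquad\text{for every $k$-way partition }\Qa\ne\Pa.
\end{equation}

All the partitions that we test have the same form. We divide one cluster $S_i$ into a small set $A$ and its complement $A'=S_i\setminus A$. We then merge two of the resulting $k+1$ parts, other than the pair $A,A'$. The result is a $k$-way partition different from $\Pa$, which we call a \emph{merger}. We write $a=|A|$ and $\psi=\cut(A)/a$. Masses equal $1$ unless stated otherwise, and they always equal $1$ on $S_i$.

\begin{lemma}[Elementary properties of mergers]\label{merge}
Let $A$ be a small subset of $S_i$, where $1\le i\le k$, and put $\Lambda=2\psi+2\phi_ia/s_i$.
\begin{enumerate}
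\item For any admissible masses outside $S_i$, every merger has gain less than $\Lambda/\gamma$.
\item For any admissible masses outside $S_i$, the merger of $A$ with $S_l$, $l\ne i$, has loss at most
\begin{equation}\label{fine}
\cut(A)\Big(\frac2{s_i}+\frac1{s_l}\Big)+\frac{2\phi_ia}{s_i}.
\end{equation}
\item For every $l\ne i$,
\begin{equation}\label{pair}
\gamma\,w(A,S_l)<2\cut(A)+2\phi_ia\min\{1,s_l/s_i\}.
\end{equation}
\item For every $j<k$ with $j\ne i$, we have $\phi_j<5\Lambda/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1.) Dividing a part lowers no edge cost, and merging two parts raises none. So the loss is at most the increase of the objective caused by the division alone. Since $\cut(A')\le\cut(A)+\cut(S_i)$ and $s_i-a\ge s_i/2\ge a$, this increase is
$$
\frac{\cut(A)}a+\frac{\cut(A')}{s_i-a}-\phi_i\le2\psi+\frac{\phi_ia}{s_i-a}\le\Lambda.
$$
Now apply \eqref{gl}.

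\medskip\noindent(2.) The cost of an edge leaving $A$ rises by at most $2/s_i+1/s_l$. The cost of an edge from $A'$ to $V\setminus S_i$ rises by at most $1/(s_i-a)-1/s_i\le2a/s_i^2$, and these edges have total weight at most $\phi_is_i$. No other cost rises.

\medskip\noindent(3.) With unit masses the same merger gains at least $w(A,S_l)(1/s_i+1/s_l)$. Combine this with \eqref{gl} and \eqref{fine}.

\medskip\noindent(4.) The mergers of $S_j$ with $A$ and with $A'$ gain at least $w(S_j,A)/s_j$ and $w(S_j,A')/s_j$. Hence $w(S_j,S_i)/s_j<2\Lambda/\gamma$. Next merge $S_j$ with $S_k$ if $i<k$, and with $A'$ if $i=k$. The merged part has at least $3s_j/2$ points. The cost of every edge from $S_j$ to $V\setminus(S_i\cup S_j)$ thus falls by at least $1/(3s_j)$, so these edges have total weight less than $3s_j\Lambda/\gamma$. Add the two bounds.
\end{proof}

\begin{lemma}[Structure of a stable partition]\label{structure}
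Assume $\gamma\ge200D$ and put $\kappa=\gamma\phi/16$.
\begin{enumerate}
\item The clusters $S_1,\dots,S_{k-1}$ are $\kappa$-cohesive.
\item If $A$ is a small subset of $S_k$ and $|A|\le\sigma$, then
$$
\cut(A)>\phi|A|\qquad\text{and}\qquad\cut(S_l\cup A)>\cut(S_l)+\phi|A|\quad\text{for all }l<k.
$$
\item If $\gamma\ge200k$, then $S_k$ is also $\kappa$-cohesive.
\end{enumerate}
\end{lemma}

\begin{proof}
(1.) Let $i<k$. Clearly $\phi_i\le\phi\le\kappa/4$. Let $A\subset S_i$ be small, so that $\Lambda\le2\psi+\phi$.

We first bound $\psi$ from below. The merger of $A'$ with $S_k$ lowers the cost of each edge from $A'$ to $V\setminus S_i$ by at least $1/(3s_i)$. Therefore $\wout(A')/s_i<3\Lambda/\gamma$. The merger of $A$ with $S_k$ lowers the cost of each edge from $A$ to $V\setminus S_i$ by at least $1/s_i-1/(s_i+a)\ge2a/(3s_i^2)$. By \eqref{fine} its loss is at most
\begin{equation}\label{tolargest}
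(3\psi+2\phi)\,a/s_i,
\end{equation}
so $\wout(A)/s_i<3(2\psi+\phi)/\gamma$. Adding, we find $\phi_i<6(2\psi+\phi)/\gamma$. By Lemma \ref{merge}(4) the other $\phi_j$ with $j<k$ obey the same bound. It follows that $12\psi>(\gamma-6)\phi$, and hence
\begin{equation}\label{psi}
\psi\ge\gamma\phi/13\ge15\phi.
\end{equation}

We next bound $\wout(A)$ in two ways. Summing \eqref{pair} over $l$ and using \eqref{psi} gives
$$
\gamma\wout(A)\le3k\cut(A).
$$
If $\varepsilon>0$, give each point of $S_k$ the mass $1+\varepsilon$, and merge $A$ with $S_k$ again. The loss is still bounded by \eqref{tolargest}. But now the cost of every edge from $A$ to $V\setminus S_i$ falls by at least
$$
\frac1{s_i}-\frac1{(1+\varepsilon)s_k}\ge\frac\varepsilon{2s_i},
$$
whichever cluster contains its other end. Thus $\gamma\varepsilon\wout(A)\le2(3\psi+2\phi)a\le7\cut(A)$. The two bounds together give $\wout(A)\le7D\cut(A)/\gamma\le0.035\cut(A)$. Consequently
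\begin{equation}\label{conclude}
\win(A)-\wout(A)=\cut(A)-2\wout(A)\ge0.93\,\frac{\gamma\phi}{13}\,a\ge\kappa a.
\end{equation}

\medskip\noindent(2.) Now $i=k$. Put $\theta=\phi_k\sigma/s_k$. Since $a\le\sigma$, we have $\Lambda\le2\psi+2\theta$. We claim that
\begin{equation}\label{theta}
\theta\le\psi/2+\Lambda/40.
\end{equation}
If $D=k$, then \eqref{phik} and Lemma \ref{merge}(4) give $\theta\le k\phi\le5k\Lambda/\gamma\le\Lambda/40$.

If $D=1/\varepsilon$, choose $l<k$ with $s_l=\sigma$, give each point of $S_l$ the mass $1+\varepsilon$, and merge $S_l$ with $A'$. The merged part has mass at least $s_k+\varepsilon\sigma$. So the cost of every edge from $A'$ to $V\setminus S_k$ falls by at least $\varepsilon\sigma/(2s_k^2)$, and Lemma \ref{merge}(1) gives
$$
\wout(A')\,\sigma/s_k^2\le2\Lambda/(\varepsilon\gamma)\le\Lambda/100.
$$
Moreover $\wout(A)\,\sigma/s_k^2\le\psi a\sigma/s_k^2\le\psi/2$. The two left sides add up to $\theta$, which proves \eqref{theta}.

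From \eqref{theta} and $\Lambda\le2\psi+2\theta$ we get $\theta\le\psi$ and $\Lambda\le4\psi$. Lemma \ref{merge}(4) now yields $\psi>\gamma\phi/20\ge10\phi$, which implies the first assertion. For $l<k$, inequality \eqref{pair} gives $\gamma\,w(A,S_l)\le2\cut(A)+2\theta a\le4\cut(A)$. Therefore
$$
\cut(S_l\cup A)-\cut(S_l)=\cut(A)-2w(A,S_l)\ge0.96\cut(A)>\phi a.
$$

\medskip\noindent(3.) By \eqref{phik}, $\phi_k\le\gamma\phi/200\le\kappa/4$. For any small $A\subset S_k$ we have $\Lambda\le2\psi+\gamma\phi/200$. Lemma \ref{merge}(4) then gives $\psi\ge\gamma\phi/13\ge15\phi_k$. Summing \eqref{pair} over $l$ gives $\gamma\wout(A)\le3k\cut(A)$, and \eqref{conclude} follows as before.
\end{proof}

\subsection{Proof of convergence}

\begin{lemma}[Trimming is exact]\label{trim}
Assume $\gamma\ge200D$. Let $i<k$ and $S_i\subset U\subset S_i\cup S_k$, with $|U\setminus S_i|\le s_i/2$. Then $S_i$ is the only core of $U$.
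\end{lemma}

\begin{proof}
The function $F(C)=\cut(C)-\phi_i|C|$ is submodular and vanishes at $\emptyset$ and at $S_i$. For $C\subset U$ we thus have
$$
F(C)\ge F(C\cup S_i)+F(C\cap S_i).
$$
If $C\setminus S_i$ is nonempty, it is a small subset of $S_k$ with at most $\sigma$ points. Lemma \ref{structure}(2) then gives $F(C\cup S_i)>0$.

If $A\subset S_i$ is small, then cohesion gives $\cut(A)\ge\kappa|A|>\phi_i|A|$, and also
$$
\cut(S_i\setminus A)=\cut(S_i)+\win(A)-\wout(A)>\cut(S_i).
$$
So $F$ is positive on every nonempty proper subset of $S_i$. It follows that $F(C)>0$ for every $C\subset U$ other than $\emptyset$ and $S_i$.
\end{proof}

\begin{theorem}[Exact solution of stable instances]\label{main}
Let $G$ be connected and $2\le k\le n$. Suppose that $G$ has a $(\gamma,\varepsilon)$-stable partition $\Pa$ into $k$ sets. Fix $c>0$ and an $\alpha$-initializer.
\begin{enumerate}
\item If $\gamma\ge200\max\{\alpha,\min\{k,1/\varepsilon\}\}$, then Algorithm \ref{alg} returns $\Pa$. For rational weights and $c=1$ it runs in polynomial time, apart from fewer than $n$ calls to the initializer.
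\item If $\gamma\ge200\max\{\alpha,k\}$, then the pieces after the first $k-1$ splits are already the clusters of $\Pa$.
\item Let $k=2$ and $\gamma\ge400$. If $f^0$ has mean zero, $0<\|f^0\|_2\le1$ and $E(f^0)\le(\gamma/128)\min E$, then the iterate $f^r$ of \eqref{step1}--\eqref{step3} is a global minimizer of $E$ for every $r\ge1/c$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1.) Call a piece $U$ \emph{mixed} if it contains some $S_i$ with $i<k$ and $|U\setminus S_i|>s_i/2$. In that case the cut $(S_i,U\setminus S_i)$ has energy at most $(\phi_i+2\phi_i)/2\le3\phi/2$ in $G[U]$. As long as some piece is mixed, the piece chosen for splitting therefore has initial energy at most
$$
3\alpha\phi/2\le\gamma\phi/128=\kappa/8.
$$
Such a split divides no $\kappa$-cohesive set contained in the piece. If the energy is zero, this holds because cohesive sets are connected. If it is positive, then the piece induces a connected graph and Lemma \ref{flat} applies. Both new pieces are nonempty, since the last iterate is nonzero with mean zero.

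The first piece $V$ is mixed, and singletons are not. Consider the first stage at which no piece is mixed. By Lemma \ref{structure}(1), each $S_i$ with $i<k$ still lies in a single piece $U_i$, and $|U_i\setminus S_i|\le s_i/2$. These pieces are distinct, because a piece that contained two of the clusters would be mixed on account of the smaller one. Hence $U_i\subset S_i\cup S_k$, and Lemma \ref{trim} shows that the core of $U_i$ is $S_i$.

Now take $p=\sigma$ in the selection step at this stage. The cores $S_1,\dots,S_{k-1}$ have at most $\sigma$ points and ratio at most $\phi$. Any other core lies in $S_k$. If it also has at most $\sigma$ points and ratio at most $\phi$, then by Lemma \ref{structure}(2) it contains more than half of $S_k$. There is at most one such core. Thus $S_1,\dots,S_{k-1}$ are all kept, and $\Pa$ is a candidate. As the unique solution of \eqref{rc}, it is the candidate returned.

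There are $n-1$ splits, one call to the initializer for each piece that is split, and $O(n^2k)$ candidates. When $c=1$, a split takes one step, and the normalization \eqref{step3} does not affect it. The set $\{h^0>0\}$ is the smallest minimizer of $w(Y,U\setminus Y)-E(f^0)\sum_{x\in Y}g^0_x$ over $Y\subset U$ \cite{Ch}. It is found by one maximum flow computation with rational data.

\medskip\noindent(2.) By Lemma \ref{structure}(3), all $k$ clusters are now $\kappa$-cohesive. Suppose that there are fewer than $k$ pieces and that each is a union of clusters. Then some piece contains two clusters and is mixed. As in (1.), the next split divides no cluster. The claim follows by induction.

\medskip\noindent(3.) Both clusters are $\kappa$-cohesive, and $\min E=(\phi_1+\phi_2)/2\le\phi$. So $E(f^0)\le\kappa/8$. By Lemma \ref{flat}, $f^r$ is constant on $S_1$ and on $S_2$. It is not constant on $V$, and hence $E(f^r)=E(\chi_{S_1})=\min E$.
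\end{proof}

For the value $c=1/4$ used in the experiments of \cite{BLUB}, each split takes four steps. We do not know whether $\varepsilon=0$ can be allowed with $\gamma$ independent of $k$, nor whether some polynomial algorithm succeeds on all graphs for a constant $\gamma$.

\section{Graphs Without a Stability Assumption}

Following Makarychev and Makarychev \cite{MM}, one can ask on an arbitrary graph for the exact solution of a nearby instance. Lang, Sontag and Vijayaraghavan \cite{LSV} prove a result of this kind for Potts models. We obtain one for the variant of \eqref{rc} in which some points may be left out, known as the mean isoperimetric problem \cite{DHJ}:
\begin{equation}\label{sub}
\text{Minimize}\quad\sum_{i=1}^k\frac{\cut(S_i)}{\mu(S_i)}\quad\text{over all disjoint nonempty sets }S_1,\dots,S_k\subset V.
\end{equation}
For unit masses the optimal values of \eqref{rc} and \eqref{sub} differ by a factor of at most two, as one sees by adding the unassigned points to a largest set. The minimizers may differ, and Theorem \ref{every} below concerns \eqref{sub} only.

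\begin{lemma}[A criterion for global optimality]\label{cert}
Let $\mu$ be positive masses, let $S_1,\dots,S_k$ be disjoint nonempty sets, and let $R$ be the rest of $V$. Put $\rho_i=\cut(S_i)/\mu(S_i)$. Suppose that $\tau>0$ satisfies $\tau\ge2\max_i\rho_i$ and
\begin{enumerate}
\item $\win(A)-\wout(A)\ge\tau\mu(A)$ for all $i$ and all small $A\subset S_i$;
\item $\cut(X)\ge\tau\mu(X)$ for all $X\subset R$;
\item $\cut(S_i\cup X)\ge\rho_i\,\mu(S_i\cup X)$ for all $i$ and all $X\subset R$.
\end{enumerate}
Then $S_1,\dots,S_k$ solve \eqref{sub}. If $R=\emptyset$ and $\tau>2\max_i\rho_i$, they are the only solution.
\end{lemma}

\begin{proof}
For a nonempty set $Q$, let $I(Q)$ be the set of indices $i$ with $|Q\cap S_i|>|S_i|/2$, and let
$$
\bar Q=(Q\cap R)\cup\bigcup_{i\in I(Q)}S_i.
$$
Each set $A_i=(Q\triangle\bar Q)\cap S_i$ is small or empty. Inside $S_i$, the set $Q$ cuts weight $\win(A_i)$ and $\bar Q$ cuts nothing. Any other edge that is cut by $\bar Q$ but not by $Q$ has an end in some $A_i$. The first hypothesis therefore gives
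\begin{equation}\label{round}
\cut(Q)\ge\cut(\bar Q)+\tau\mu(Q\triangle\bar Q).
\end{equation}
We deduce that
\begin{equation}\label{price}
\frac{\cut(Q)}{\mu(Q)}\ge\tau-\sum_{i\in I(Q)}(\tau-\rho_i).
\end{equation}
Indeed, if $I(Q)$ is empty this follows from \eqref{round} and the second hypothesis. If $I(Q)$ has one element it follows from \eqref{round} and the third. In all other cases the right side is at most zero.

If $Q_1,\dots,Q_k$ are disjoint, so are the sets $I(Q_j)$. Summing \eqref{price} shows that their objective is at least $k\tau-\sum_i(\tau-\rho_i)=\sum_i\rho_i$.

Suppose that equality holds, with $R=\emptyset$ and $\tau>2\max_i\rho_i$. Then every $i$ lies in some $I(Q_j)$. No $I(Q_j)$ has two or more elements, since \eqref{price} would be strict. So each $\bar Q_j$ is one of the $S_i$, and \eqref{round} forces $Q_j=\bar Q_j$.
\end{proof}

We reach the hypotheses of Lemma \ref{cert} by local search. Oveis Gharan and Trevisan \cite{OT} also use local search over disjoint sets to produce well-connected clusters, with losses that grow with $k$. The use of a slowly growing function of the size to force expansion is in the spirit of Koml\'os and Szemer\'edi \cite{KS}.

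\begin{theorem}[Exact solution of a nearby instance]\label{every}
Let $G$ be connected with integer weights, and let $2\le k\le n$. Put $\Gamma=1+600\alpha\lceil\log_2 2n\rceil$. In polynomial time, with polynomially many calls to an $\alpha$-initializer, one can find disjoint sets $S_1,\dots,S_k$ with the following property. They solve \eqref{sub} exactly when the weights inside each $S_i$ are multiplied by $\Gamma$, the points of $\bigcup_iS_i$ have mass $8$, and all other points have mass $1$.
\end{theorem}

\begin{proof}
Let $\eta=1/\lceil\log_2 2n\rceil$, so that $\eta\le1/2$ and $n^\eta\le2$. Write $\varphi(S)=\cut(S)/|S|$ and $q(S)=\varphi(S)|S|^\eta$. Then $\varphi\le q\le2\varphi$. Begin with any $k$ singletons. For the current sets let $t=\max_i\varphi(S_i)$, call a set that attains $t$ a worst set, and let $R=V\setminus\bigcup_iS_i$. As long as possible, make the first of the following moves that applies.
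\begin{enumerate}
\item[(a)] If a nonempty $X\subset R$ has $\varphi(X)<t/4$, replace a worst set by $X$.
\item[(b)] If $X\subset R$ has $\cut(S_i\cup X)<\cut(S_i)+\varphi(S_i)|X|/8$, replace $S_i$ by $S_i\cup X$.
\item[(c)] If a nonempty $A\subset S_i$ has $\varphi(A)<\varphi(S_i)$, replace $S_i$ by $A$.
\item[(d)] Run the initializer on each $G[S_i]$ with $|S_i|\ge2$. Suppose that the smaller side $A$ of one of the returned cuts has $\win(A)\le\eta t|A|/100$. If $\varphi(S_i)\ge t/8$, replace $S_i$ by $A$. Otherwise replace $S_i$ and a worst set by $A$ and $A'=S_i\setminus A$.
\end{enumerate}
Moves (a) and (c) are found by computing cores, and move (b) by a minimum cut.

We first bound the number of moves. In (a), the value of $q$ is at least halved. In (b), put $y=|X|/|S_i|\ge1/n$. Concavity gives
$$
(1+y)^{1-\eta}\ge1+(1-\eta)y(1+y)^{-\eta}\ge1+y/4,
$$
so $q$ is multiplied by at most $(1+y/8)/(1+y/4)\le1-1/(8n+2)$. In (c), it is multiplied by at most $(1-1/n)^\eta$.

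In (d), move (c) does not apply, so $\varphi(A)$ and $\varphi(A')$ are at least $\varphi(S_i)$. Since $\cut(A)+\cut(A')=\cut(S_i)+2\win(A)$, both are at most $\varphi(S_i)+\eta t/50$. In the first case of (d), $q$ is therefore multiplied by at most $2^{-\eta}(1+0.16\eta)\le e^{-\eta/2}$. In the second case $q(A)+q(A')\le0.54\,t$, while the discarded worst set had $q\ge t$. As $\sum_iq(S_i)\le2kt$, this sum is multiplied by at most $1-1/(5k)$.

Let $W$ be the total weight. Every $q(S_i)$ lies between $1/n$ and $2W$, and $\sum_iq(S_i)$ never increases. The second case of (d) thus occurs $O(k\log(nW))$ times. Every other move multiplies $\prod_iq(S_i)$ by $1-\Omega(\eta/n)$, so at most $O(kn\eta^{-1}\log(nW))$ of them occur in a row. The search stops after polynomially many moves.

Consider the final sets, and let $A\subset S_i$ be small. Since (d) fails, the cut returned on $G[S_i]$ has energy greater than $\eta t/200$. The energy of $(A,S_i\setminus A)$ in $G[S_i]$ is at most $\win(A)/|A|$, and hence $\win(A)\ge\eta t|A|/(200\alpha)$. Since (c) fails for $S_i\setminus A$, we have $\wout(A)\le\win(A)+t|A|$. Therefore
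$$
\Gamma\win(A)-\wout(A)\ge(\Gamma-1)\win(A)-t|A|\ge2t|A|.
$$
This is the first hypothesis of Lemma \ref{cert} for the modified weights and masses, with $\tau=t/4$. The other two hold because (a) and (b) fail. Finally $\rho_i=\varphi(S_i)/8\le\tau/2$, so the lemma applies.
\end{proof}

With the initializer of \cite{ARV} we get $\Gamma=O(\log^{3/2}n)$ for all $k$. A constant $\Gamma$, already for $k=2$, would approximate the sparsest cut within a constant factor. According to the preprint \cite{OAI}, that task is NP-hard.

\section{Examples}

Take a grid with $k$ rows of even length $M$. Give each horizontal edge the weight $1$ and each vertical edge the weight $\delta=1/(6\gamma M)$. Like the two moons of \cite{BLUB}, the rows are long and thin clusters.

\medskip\noindent\emph{The rows form a $(\gamma,1)$-stable partition.} After any admissible change of weights and masses, each row has $\rho_i\le2\gamma\delta$. A small subset $A$ of a row has $\win(A)\ge1$, $\wout(A)\le2\gamma\delta|A|$ and $\mu(A)\le2|A|$. With $\tau=5\gamma\delta$ we get
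$$
\wout(A)+\tau\mu(A)\le12\gamma\delta|A|\le1,
$$
and Lemma \ref{cert} applies with $R=\emptyset$. By Theorem \ref{main}, Algorithm \ref{alg} finds the rows for all $k$ and $M$ as soon as $\gamma\ge200\alpha$. The grid is planar, so a constant $\gamma$ is enough.

\medskip\noindent\emph{Spectral methods miss the rows.} The optimality condition of \cite{BDS}, which is weaker than that of \cite{LS}, asks that the weight from each point to the other rows be at most half the spectral gap of a row. That weight is at least $\delta$, and the gap is at most $\pi^2/M^2$. The condition thus fails when $M\ge30\gamma$. Moreover, the Laplacian of the grid has the eigenvalues
$$
\Big(2-2\cos\frac{\pi p}M\Big)+\delta\Big(2-2\cos\frac{\pi j}k\Big),\qquad0\le p<M,\quad0\le j<k.
$$
Those with $j\ge1$ are at least $4\delta/k^2$. Those with $j=0$ and $p<k$ are at most $\pi^2k^2/M^2$. If $M\ge15\gamma k^4$, the $k$ lowest eigenvectors are therefore constant on each column. The spectral embedding then maps all the rows onto the same set of points.

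\medskip\noindent\emph{The initial energy must be restricted.} Let $k=2$, so that $\min E=\delta$. Let $f$ equal a positive constant on the left half of the grid and its negative on the right half. Then $E(f)=2/M=12\gamma\min E$. In each row put $\xi=2\min\{p,M-p\}/M$ on the edge from column $p$ to column $p+1$, and put $\xi=0$ on the vertical edges. This shows that $E(f)\,\text{sign}(f)\in\partial T(f)$. By \eqref{opt}, the descent started at $f$ has $h=f$. An initializer with $\alpha=12\gamma$ may return this cut. Algorithm \ref{alg} then divides both rows in its first split, and no later core is a row. Hence the linear dependence on $\alpha$ in \eqref{threshold}, and the energy bound in Theorem \ref{main}(3), are optimal for these algorithms up to constant factors.

\end{document}
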